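# A Critical Density of Noisy Group Tests for Estimating the Amount of Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test asks whether a chosen subset (pool) of $n$ elements contains a defective. Damaschke and Sheikh Muhammad studied nonadaptive estimates of the number $d$ of defectives that fall below $d$ with probability at most $\epsilon$ and have expectation at most $cd$. They asked for the tradeoff between $c$, $\epsilon$ and the number of tests in closed form, and conjectured that geometrically spaced pool sizes are optimal. We treat both questions for noisy tests, whose reports follow known, distinct, strictly positive distributions $P_1$ for positive and $P_0$ for negative pools.

Without noise, $\rho\ln n$ tests give a bounded $c$ for every $\rho>0$. We show that noise creates a critical density $1/D$, where $D$ is the Kullback–Leibler divergence of $P_1$ from $P_0$. For fixed $\epsilon$ and $\rho<1/D$ the best ratio is $n^{1-\rho D+o(1)}$, even with adaptivity. Above this density we prove matching bounds for arbitrary nonadaptive pools. As $c\to\infty$ with $c^{-O(1)}\le\epsilon\le1/7$, the optimal density is $1/D_\alpha$, up to an error of smaller order than $1/D_\alpha-1/D$. Here $D_\alpha$ is the Rényi divergence of order $\alpha=\ln c/\ln(c(1-\epsilon)/\epsilon)$. Geometric pool sizes attain this bound if $\epsilon\to0$, but not if $\epsilon$ is fixed.

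**Keywords:** group testing, noisy queries, nonadaptive strategy, competitive ratio, lower bound, Rényi divergence, Ehrhard's inequality

## 1 Introduction

Among $n$ elements, an unknown number $d\ge1$ are *defective*. A *group test* is applied to a subset, called a *pool*, which is *positive* if it contains a defective and *negative* otherwise. A strategy is *nonadaptive* if all pools are fixed before any result is seen. Often one needs only an estimate $d'$ of $d$, for instance to decide how many tests to spend on finding the defectives afterwards. A low estimate spoils that search, while a high one costs in proportion to $d'/d$.

Accordingly, Damaschke and Sheikh Muhammad [5] bound the probability of $d'<d$ by $\epsilon$, and the *expected* ratio $d'/d$ by $c$. They prove that $\Omega(\log n/\log c)$ nonadaptive tests are needed if elements enter the pools independently. They also observe that every positive *density* of tests, that is, every constant multiple of $\log n$, gives a finite $c$. They compute tradeoffs numerically for pool sizes that are equidistant on a logarithmic axis, conjecture that this choice is optimal, and ask for a closed form.

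Later work mostly demands $d\le d'\le cd$ with a given probability. After lower bounds for arbitrary pools in [12, 1], the order $\log n/\log c$ was confirmed by Bshouty, Cheung, Harcos, Hatami and Ostuni [3]. Adaptive strategies need only $O(\log\log n)$ tests for constant accuracy and confidence [7, 2]. For noisy tests, Teo and Scarlett [14] give an adaptive estimator with $O(\log d\log n)$ expected tests and polynomially small failure probability. We know of no previous lower bound for noisy estimation beyond those inherited from error-free tests.

We ask how far the tradeoff of [5] can be pushed when tests can err.

**Problem 1:** Given are two distinct, strictly positive distributions $P_0,P_1$ on a finite set. A test reports a symbol drawn from $P_1$ if its pool is positive and from $P_0$ otherwise, independently of all other tests. A randomized searcher performs at most $L$ tests and outputs $d'\ge0$. For every nonempty defective set we require

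$$\mathbf{Pr}[d'<d]\le\epsilon,\qquad \mathbf E[d'/d]\le c.$$

The usual example is a binary test with false positives and false negatives. In [5] the ratio is also considered conditional on $d'\ge d$. That increases it by a factor between $1$ and $1/(1-\epsilon)$, which affects none of our asymptotic results.

Let $\rho^-(c,\epsilon)$ and $\rho^+(c,\epsilon)$ be the lower and upper limit of $L/\ln n$ as $n\to\infty$, where $L$ is the least number of nonadaptive tests for Problem 1. Put

$$D=\sum_sP_1(s)\ln\frac{P_1(s)}{P_0(s)},\qquad D_\alpha=\frac1{\alpha-1}\ln\sum_sP_1(s)^\alpha P_0(s)^{1-\alpha}.$$

To see why noise changes the picture, suppose that the density is $\rho$. An overestimate by a factor $e^t$ needs about $\rho t$ negative pools to look positive, which has probability about $e^{-\rho Dt}$. The expected ratio should therefore be unbounded if $\rho D<1$. We confirm this, even for adaptive strategies (Theorems 1 and 8).

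The harder question is what happens above the critical density. Our main result, Theorem 10, is that for every fixed $A$, as $c\to\infty$, uniformly in $c^{-A}\le\epsilon\le1/7$,

$$\rho^\pm(c,\epsilon)-\frac1D=(1+o(1))\Big(\frac1{D_\alpha}-\frac1D\Big),\qquad \alpha=\frac{\ln c}{\ln\big(c(1-\epsilon)/\epsilon\big)}. \tag{1}$$

The lower bound allows arbitrary dependence within and between pools. For fixed $\epsilon\le1/7$, equidistant pool sizes achieve only the formula with $1/\epsilon$ in place of $(1-\epsilon)/\epsilon$. The optimum is attained by a random choice between two designs, one of which ignores the largest values of $d$. These results do not determine the constants for error-free tests.

Several ingredients are classical. We average along the logarithmic axis as in [5], and compare defective sets of geometrically growing sizes as in [3]. Theorem 1 is the Chernoff–Stein argument [4]. Our decoder is Page's cumulative sum rule [10], whose connection with $D$ goes back to Lorden [9]. A related threshold caused by a moment constraint appears in the anytime capacity of Sahai and Mitter [13]. Giving up at random is used in [2] to reduce the *expected* number of tests.

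The main difficulty is to show that no irregular placement of tests does better. For queues, constant rates are known to minimize convex costs [11], but a failure probability is not convex. We overcome this by deleting the badly served parts of the axis and applying Ehrhard's inequality [6] to the rest.

Section 2 fixes notation and proves the subcritical lower bound. Section 3 turns strategies into random walks, and Section 4 derives the main lower bounds. Section 5 gives matching strategies, Section 6 assembles the tradeoff, and Section 7 lists open questions.

## 2 Preliminaries

Hidden constants may depend on $P_0,P_1$ and on parameters declared fixed. We write

$$W=\ln n,\quad C=\ln c,\quad T=\ln\frac1\epsilon,\quad x_0=\ln\frac{1-\epsilon}\epsilon,\quad \gamma_0=\frac{x_0}{C+x_0}.$$

Thus $\alpha=1-\gamma_0$ in (1).

Let $Z(s)=\ln(P_1(s)/P_0(s))$ and $\zeta=\max|Z|$. By $\mathbf E_0,\mathbf E_1$ we denote expectations over one report from $P_0,P_1$. Under $P_1$, the variable $Z$ has mean $D>0$ and a variance $V>0$. For $0<\gamma<1$,

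$$\mathbf E_1e^{-\gamma Z}=\mathbf E_0e^{(1-\gamma)Z}=e^{-\gamma D_{1-\gamma}}. \tag{2}$$

Let $z_\gamma$ be the mean of $Z$ under the tilted distribution $P^\gamma=P_1e^{\gamma(D_{1-\gamma}-Z)}$. The function $\ln\mathbf E_1e^{-\gamma Z}$ vanishes at $0$ and $1$ and has derivative $-z_\gamma$. Its second derivative is the variance of $Z$ under $P^\gamma$, which lies between two positive constants. Hence $D_{1-\gamma}$ is positive and decreasing in $\gamma$, and Taylor's formula gives

$$D-D_{1-\gamma}=\frac{\gamma V}2+O(\gamma^2),\qquad D-D_{1-\gamma}=\Theta(\gamma),\qquad D_{1-\gamma}-z_\gamma=\Theta(\gamma). \tag{3}$$

As in [5], a pool with *query point* $t$ omits each element independently with probability $\exp(-e^{-t})$. With $y=\ln d$, it is negative with probability $\exp(-e^{y-t})$. A strategy is *equidistant* if it uses $L\ge W/u$ independent pools of this kind, whose query points form an arithmetic progression with a fixed gap $u$. The progression may be shifted at random, and the decoder is arbitrary.

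**Theorem 1** *Every strategy for Problem 1 with $\epsilon<1$, adaptive or not, satisfies*

$$\ln c\ge\ln n-LD-\sqrt{\frac{2LV}{1-\epsilon}}-\ln\frac2{1-\epsilon}.$$

*Proof.* Compare the case $d=n$ with the case that only element 1 is defective. Let $\chi_i$ indicate that the $i$th pool is nonempty and misses element 1, and let $s_i$ be its report. The log-likelihood ratio of a run is $S=\sum_i\chi_iZ(s_i)$.

For $d=n$, the sum $\sum_i\chi_i(Z(s_i)-D)$ is a martingale with variance at most $LV$. Put $b=LD+\sqrt{2LV/(1-\epsilon)}$. By Chebyshev's inequality, the event that $d'\ge n$ and $S\le b$ has probability at least $(1-\epsilon)/2$. With one defective, the same event has probability at least $e^{-b}(1-\epsilon)/2$. Thus $c\ge ne^{-b}(1-\epsilon)/2$. $\diamond$

## 3 From Estimates to Random Walks

Fix a nonadaptive strategy. A *design* is a realization of its random pools. For a parameter $\ell\ge2$ let $J=\lfloor W/\ell\rfloor$ and $d_j=\lfloor e^{j\ell}\rfloor$, $0\le j\le J$. We use only the defective sets $\{1,\dots,d_j\}$.

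*Block $j$* consists of the pools whose smallest element lies in $(d_{j-1},d_j]$. Let $N_j$ be their number. When $d=d_j$, blocks $1,\dots,j$ are positive and later blocks are negative. Pools outside the blocks have the same status for all $j$. Define

$$Y_j=\ell-1-\sum_{\text{pools }i\text{ in block }j}Z(s_i).$$

For a threshold $H$, let $f_j$ be the probability, given the design and $d=d_j$, that $Y_{i+1}+\dots+Y_j>H$ for some $0\le i<j$.

**Lemma 2** *Every nonadaptive strategy for Problem 1, with any number of tests, satisfies $\mathbf Ef_j\le\epsilon+2ce^{-H}$ for all $1\le j\le J$.*

*Proof.* Let $G$ be the event $d'\ge d_j$. If $d=d_i$ with $i<j$, Markov's inequality gives $\mathbf{Pr}[G]\le cd_i/d_j\le2ce^{-(j-i)\ell}$. The likelihood ratio of $d_j$ against $d_i$ is

$$\exp\big((j-i)(\ell-1)-Y_{i+1}-\dots-Y_j\big).$$

Hence, for $d=d_j$, the probability that $G$ holds and $Y_{i+1}+\dots+Y_j>H$ is at most $2ce^{-H-(j-i)}$. Sum over $i$ and add the probability that $G$ fails, which is at most $\epsilon$. $\diamond$

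The lower bounds will be proved by contradiction, along a sequence of instances with $c\to\infty$. Each sequence will satisfy the following assumptions, with $A$ fixed:

$$\begin{gathered}c^{-A}\le\epsilon\le1/7,\qquad W\ge C^{10},\qquad H=C+T+\ln C,\\ DL\le(1+\eta)W,\qquad \Omega(1/C)\le\eta\le O(1),\qquad \eta\ell=\Theta(C).\end{gathered}\tag{4}$$

Then $H=\Theta(C)$, and Lemma 2 gives $\mathbf Ef_j\le(1+2/C)\epsilon$.

Define the *surplus* $U_j=D(N_1+\dots+N_j)-j(\ell-1)$, with $U_0=0$. Given the design and $d=d_j$, the sum $Y_{i+1}+\dots+Y_j$ has mean $U_i-U_j$ and variance $V(N_{i+1}+\dots+N_j)$.

Call an index $j\ge1$ *good* if $f_j\le0.48$. Call a design *sound* if $U_i\le U_J+W^{2/3}$ for all $i$. The symbols $\mathbf{Pr}^*$ and $\mathbf E^*$ refer to a design conditioned to be sound, together with an independent uniform $j\in\{1,\dots,J\}$.

**Lemma 3** *Under (4) the following hold.*

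*(a) A design is sound with probability at least $1-\epsilon-o(1)$, and $\mathbf E^*f_j\le(1+o(1))\epsilon/(1-\epsilon)$.*

*(b) In a sound design, $U_j-U_i\le(1+o(1))\eta W$ for all good $i,j$.*

*(c) If $j$ is good, $i<j$, and blocks $i+1,\dots,j$ contain $N$ pools, then $U_j-U_i\ge-H-\sqrt{2VN}$.*

*Proof.* If $U_j-U_i<-W^{2/3}$ for some $i<j$, Chebyshev's inequality gives

$$1-f_j\le VL/(W^{2/3}-H)^2=o(1).$$

So an unsound design has $f_J\ge1-o(1)$, and (a) follows from Lemma 2.

The same estimate, compared with $U_0=0$, shows that every good index $i$ has $U_i\ge-W^{2/3}$. Moreover,

$$U_J\le DL-J(\ell-1)\le\eta W+W/\ell+\ell.$$

The terms $W/\ell$, $\ell$ and $W^{2/3}$ are all $o(\eta W)$, which proves (b).

If (c) failed, Chebyshev's inequality would give $f_j\ge1/2$. $\diamond$

Next we show that a constant drift is best for a Gaussian walk, provided that the success probability never drops to $1/2$. Let $\Phi$ be the standard normal distribution function and $\Gamma$ the standard Gaussian measure on $\mathbb R^k$. Ehrhard's inequality [6] states that, for convex sets $\mathcal K,\mathcal K'$ and $0\le t\le1$,

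$$\Phi^{-1}\big(\Gamma(t\mathcal K+(1-t)\mathcal K')\big)\ge t\,\Phi^{-1}(\Gamma(\mathcal K))+(1-t)\Phi^{-1}(\Gamma(\mathcal K')).$$

Fix $v>0$ and $H$. For $\mu\in\mathbb R^k$, let $F(\mu)$ be the probability that $k$ independent normal variables with means $-\mu_1,\dots,-\mu_k$ and variance $v$ have all partial sums at most $H$.

**Lemma 4** *Let $(\mu_t,v_t)_{t\le k}$ be a random vector with finitely many values, such that $v_t\ge v$ and $\mathbf E\mu_t\le\bar\mu$ for all $t$. Given this vector, let $p$ be the probability that independent normal variables with means $-\mu_t$ and variances $v_t$ have all partial sums at most $H$. If always $p>1/2$, then $\mathbf Ep\le F(\bar\mu,\dots,\bar\mu)$.*

*Proof.* The value $F(\mu)$ is the Gaussian measure of a fixed convex set translated by $\mu/\sqrt v$. So $\Phi^{-1}\circ F$ is concave. It is also finite and nondecreasing in every coordinate. Hence there is an affine function $\Lambda\ge\Phi^{-1}\circ F$, with nonnegative linear coefficients and with equality at $(\bar\mu,\dots,\bar\mu)$.

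Regard the excess variances $v_t-v$ as an independent centered Gaussian perturbation of $\mu$. For a standard normal $g$ and some $\tau\ge0$ this gives

$$p\le\mathbf E_g\Phi(\Lambda(\mu)+\tau g)=\Phi\big(\Lambda(\mu)/\sqrt{1+\tau^2}\big).$$

Since $p>1/2$, we get $\Lambda(\mu)>0$ and then $p\le\Phi(\Lambda(\mu))$. The function $\Phi$ is concave and increasing on the positive axis. Thus $\mathbf Ep\le\Phi(\mathbf E\Lambda(\mu))\le F(\bar\mu,\dots,\bar\mu)$. $\diamond$

## 4 Lower Bounds Above the Critical Density

When $\epsilon$ tends to zero, one large deviation within a block is enough.

**Theorem 5** *Fix $A$ and a sufficiently small $\delta>0$. Let $c\to\infty$ and $\epsilon\to0$, with $\epsilon\ge c^{-A}$. Put $\gamma=(1-5\delta)\gamma_0$. Then eventually $\rho^-(c,\epsilon)\ge1/D_{1-\gamma}$.*

*Proof.* Write $u=D_{1-\gamma}$. If the claim fails, a subsequence of instances has $W\ge C^{10}$ and $L\le W/u$. Choose $H$ as in (4), and set

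$$\eta=\frac Du-1,\qquad \Delta=u-z_\gamma,\qquad m=\Big\lceil\frac{(1+3\delta)H}\Delta\Big\rceil,\qquad \ell=u\Big(m-\frac{\delta H}D\Big).$$

Since $\gamma\le A/(A+1)$, we have $u=\Theta(1)$. By (3), both $\eta$ and $\Delta$ are $\Theta(\gamma)=\Theta(T/C)$. Since $\Delta\le2\zeta$, taking $\delta\le D/(4\zeta)$ ensures $\delta H/D\le m/2$. Hence $m$ and $\ell$ are $\Theta(C^2/T)=o(C^2)$, and (4) holds.

We first show that a constant fraction of the blocks have at most $m$ pools. In a sound design, consider each pair $i<j$ of consecutive good indices, with $N$ pools in blocks $i+1,\dots,j$. By Lemma 3(c), the quantity $U_j-U_i+H+\sqrt{2VN}$ is nonnegative. By Lemma 3(b) and the Cauchy–Schwarz inequality, its sum over these pairs is at most

$$(1+o(1))\eta W+JH+\sqrt{2VJL}=(1+o(1))J(\eta\ell+H).$$

As $\eta\ell=O(H)$, at most $(1-\beta)J$ pairs have $U_j-U_i>\eta\ell+\delta H$, for some constant $\beta>0$.

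By Lemma 3(a), both $j-1$ and $j$ are good with $\mathbf{Pr}^*$-probability $1-o(1)$. So with probability at least $\beta-o(1)$ we have $U_j-U_{j-1}\le\eta\ell+\delta H$. This implies $DN_j\le(1+\eta)\ell+\delta H=Dm$.

Now fill every block that has fewer than $m$ pools up to $m$, using copies of the pool $\{d_j\}$ whose reports the decoder ignores. Lemma 2 applies to this padded strategy too. For a random design and a uniform $j$, block $j$ has exactly $m$ pools with probability $\Omega(1)$.

Let $S$ be the sum of $Z$ over such a block. If its reports were drawn from $P^\gamma$, the event $|S-mz_\gamma|\le\delta H$ would have probability $1-O(m/H^2)=1-o(1)$. On this event,

$$Y_j=\ell-1-S\ge m\Delta-2\delta H-1>H,$$

and the likelihood ratio of $P_1$ against $P^\gamma$ over the block is

$$e^{\gamma(S-mu)}\ge e^{-\gamma(m\Delta+\delta H)}\ge e^{-\gamma(1+4\delta)H-O(1)}.$$

Since $\gamma H=(1-5\delta+o(1))T$, such a block has $f_j\ge\epsilon^{1-\delta+o(1)}$. The average of $\mathbf Ef_j$ for the padded strategy thus eventually exceeds $(1+2/C)\epsilon$, contradicting Lemma 2. $\diamond$

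For fixed $\epsilon$ we need the failure probability up to a factor $1+o(1)$, so many blocks must be considered together.

**Theorem 6** *Fix $0<\epsilon\le1/7$ and $0<x<x_0$. For all sufficiently large $c$,*

$$\rho^-(c,\epsilon)\ge\frac1D+\frac{Vx}{2D^2\ln c}.$$

*If only equidistant strategies are allowed, this holds for every fixed $0<x<T$.*

*Proof.* Put $\sigma^2=V/D$ and $\eta=\sigma^2x/(2C)$. If the first claim fails, there are instances with $c\to\infty$, $W\ge C^{10}$ and $DL\le(1+\eta)W$.

*Choice of parameters.* Let $B$ be a standard Brownian motion. For $\lambda>0$ and an integer $k$, define

$$Q(a)=\mathbf{Pr}\big[\sigma B(t\lambda)-\sigma^2at\lambda/2>1\text{ for some }t\in\{1,\dots,k\}\big].$$

Take $\lambda=2^{-q}$ and $k=4^q$. As $q\to\infty$, $Q(a)$ increases to the probability that $\sigma B(s)-\sigma^2as/2$ ever exceeds 1. This probability is $e^{-a}$ for $a>0$. By Dini's theorem the convergence is uniform on $[x,2x]$. We can therefore fix $q$ and $\delta>0$ so that

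$$Q(x/\theta)\ge e^{-x_0/\theta}+\delta\qquad\text{for all }\theta\in[1/2,1]. \tag{5}$$

Choose $\ell=\lambda C^2$ and $H$ as in (4). All assumptions in (4) hold.

*Deleting the other indices.* Let $j_1<\dots<j_M$ be the good indices of a sound design. Call $j_r$ *late* if $r>k$. Let $\theta=\mathbf{Pr}^*[j\text{ is late}]$. At most $k=o(J)$ good indices are not late, so Lemma 3(a) gives

$$e^{-x_0}+o(1)\ge0.48(1-\theta)+\theta\,\mathbf E^*[f_j\mid j\text{ late}]. \tag{6}$$

Since $e^{-x_0}\le1/6$, eventually $\theta\ge1/2$.

For a late index $j=j_r$ and $1\le t\le k$, let $\xi_t$ be the sum of the $Y_i$ with $j_{r-t}<i\le j_{r-t+1}$. Given the design, these sums are independent. Their means are $-\mu_t$, where $\mu_t=U_{j_{r-t+1}}-U_{j_{r-t}}$.

By Lemma 3(c), the number $N$ of pools in $\xi_t$ satisfies $DN+\sqrt{2VN}\ge\ell-1-H$. Since $H=o(\ell)$, every $\xi_t$ has variance at least some common $v=(1-o(1))\sigma^2\ell$.

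For fixed $t$, the sum of $\mu_t$ over all late indices telescopes. By Lemma 3(b) it is at most $(1+o(1))\eta W$. Hence

$$\mathbf E^*[\mu_t\mid j\text{ late}]\le\bar\mu,\qquad \bar\mu=(1+o(1))\eta\ell/\theta.$$

*Gaussian comparison.* The probability that all partial sums of $\xi_1,\dots,\xi_k$ are at most $H$ is at least $1-f_j$. Replace the $\xi_t$, one at a time, by normal variables with the same means and variances. Given the other variables, the event in question is empty or has the form $\xi_t\le b$. By the Berry–Esseen theorem [8], each replacement changes its probability by $O(N^{-1/2})=O(1/C)$.

The resulting probability $p$ satisfies $p\ge1-f_j-o(1)>1/2$, so Lemma 4 applies. Divide all variables by $C$. The threshold then tends to 1, the variance tends to $\sigma^2\lambda$, and $\bar\mu/C=(1+o(1))\sigma^2x\lambda/(2\theta)$. By continuity,

$$\mathbf E^*[f_j\mid j\text{ late}]\ge Q(x/\theta)-o(1).$$

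With (5) and (6) this yields

$$e^{-x_0}+o(1)\ge0.48(1-\theta)+\theta e^{-x_0/\theta}+\delta/2. \tag{7}$$

The function $\theta e^{-x_0/\theta}$ is convex. Its slope at $\theta=1$ is $(1+x_0)e^{-x_0}\le(1+\ln6)/6<0.48$. Thus the right side of (7) is at least $e^{-x_0}+\delta/2$, a contradiction.

*Equidistant strategies.* A pool with query point $t$ lies in one of the blocks $1,\dots,j$ with probability

$$\exp(-e^{-t})-\exp(-d_je^{-t}).$$

This function of $t$ is unimodal, is at most 1, and has integral $\ln d_j\le j\ell$. So for every shift, the expected value of $N_1+\dots+N_j$ is at most $j\ell/u+1$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ none of these counts exceeds its mean by $W^{2/3}$. Since $D/u\le DL/W\le1+\eta$, we then have $\max_jU_j\le(1+o(1))\eta W$.

Condition on this event instead of soundness. Lemma 3(b) and (c) remain true, while (a) improves to $\mathbf E^*f_j\le\epsilon+o(1)$. The proof above now works with $T$ in place of $x_0$. $\diamond$

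## 5 Strategies that Match the Bounds

Choose numbers $0\le t_0<t_1<\dots<t_L$ with gaps $u_i=t_i-t_{i-1}\le D$, and a threshold $H\ge0$. Test independent pools with query points $t_1,\dots,t_L$. From the reports compute

$$X_i=u_i-Z(s_i),\qquad R_0=0,\qquad R_i=\max(0,R_{i-1}+X_i).$$

Let $r$ be the largest index with $R_r\le H$, and output $d'=e^{t_r+D}$.

For the analysis, let $k$ be the largest index with $t_k\le y=\ln d$, or $k=0$ if there is none. If $y\le t_L$, then $y\le t_k+D$. In that case an underestimate requires $R_k>H$, which means

$$X_{j+1}+\dots+X_k>H \tag{8}$$

for some $j<k$.

**Lemma 7** *Suppose that all gaps are at least $u_0>0$. There is a constant $K$, depending only on $u_0,P_0,P_1$, such that the following hold for all $0<\gamma<1$ and all $d$.*

*(a) If all gaps are at most $D_{1-\gamma}-\kappa$, where $\kappa>0$, then $\mathbf E[d'/d]\le Ke^{t_0+(1-\gamma)H}/(\gamma\kappa)$.*

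*(b) For any nonempty $\mathcal J\subseteq\{0,\dots,k-1\}$, the probability that (8) holds for some $j\in\mathcal J$ is at most $e^{-\gamma(H-K+M)}$, where $M=\min_{j\in\mathcal J}\sum_{i=j+1}^k(D_{1-\gamma}-u_i)$.*

*In particular, if all gaps are at most $D_{1-\gamma}$ and $y\le t_L$, then $\mathbf{Pr}[d'<d]\le e^{-\gamma(H-K)}$.*

*Proof.* Let $w_i$ be the probability that pool $i$ is negative if $i\le k$, and that it is positive if $i>k$. In the first case $w_i\le\exp(-e^{(k-i)u_0})$, and in the second $w_i\le e^{-(i-k-1)u_0}$. Thus $\sum_iw_i=O(1)$. The $X_i$ are independent.

(a) For $i>k$, equation (2) and $|Z|\le\zeta$ give

$$\mathbf Ee^{-(1-\gamma)X_i}\le e^{-(1-\gamma)u_i-\gamma D_{1-\gamma}}(1+w_ie^{2\zeta})\le e^{-u_i-\gamma\kappa}(1+w_ie^{2\zeta}).$$

If $r=h>k$, then $X_{k+1}+\dots+X_h\le H$. By Markov's inequality,

$$\mathbf{Pr}[r=h]\le O(1)\,e^{(1-\gamma)H}e^{-(t_h-t_k)}e^{-\gamma\kappa(h-k)}. \tag{9}$$

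The ratio in this case is at most $e^{D+t_0+t_h-t_k}$. If $r\le k$, it is at most $e^{D+t_0}$. Summing over $h$, and using $\gamma\kappa\le D$, proves (a).

(b) For $i\le k$ put $m_i=\mathbf Ee^{\gamma X_i}$. By (2),

$$m_i\le e^{\gamma(u_i-D_{1-\gamma})}\big(1+w_i(e^{2\gamma\zeta}-1)\big)\le\exp\big(\gamma(u_i-D_{1-\gamma})+\gamma w_ie^{2\zeta}\big).$$

The products $\prod_{i=j+1}^ke^{\gamma X_i}/m_i$, for $j=k,k-1,\dots,0$, form a nonnegative martingale of mean 1. If (8) holds for some $j\in\mathcal J$, this martingale exceeds $e^{\gamma(H-K+M)}$, for a suitable $K$. Doob's maximal inequality finishes the proof. $\diamond$

**Theorem 8** *Fix $0<\epsilon<1$ and $\rho>0$, and allow $\lfloor\rho\ln n\rfloor$ tests. If $\rho D\le1$, the best ratio in Problem 1 is $n^{1-\rho D+o(1)}$, for adaptive and nonadaptive strategies alike. If $\rho D>1$, a nonadaptive strategy achieves a ratio bounded independently of $n$.*

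*Proof.* The lower bound is Theorem 1. Fix any $0<u<D$, and then $\gamma$ with $D_{1-\gamma}>u$. Use gap $u$, start at $t_0=\max(0,W-Lu)$, and take $H=K+T/\gamma$. By Lemma 7, the failure probability is at most $\epsilon$ and the ratio is $O(1+ne^{-Lu})$. Now take $u$ arbitrarily close to $D$. $\diamond$

**Remark:** The threshold is caused by the expectation in Problem 1. Multiply all query points and the exponent in $d'$ by any constant greater than 1, but keep the formula for the $X_i$ with the old gaps. The bounds on the $w_i$ persist, hence so do (9), with the old $t_i$, and Lemma 7(b). So at every positive density one can have $d\le d'\le O(d)$ with any fixed probability below 1.

We turn to large $c$. Part (c) below uses the fact that, for a failure probability near $\epsilon$, one may omit the tests for the largest $d$ and spend them elsewhere.

**Theorem 9** *Let $c\to\infty$.*

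*(a) Fix $A$ and a sufficiently small $\delta>0$, and let $\epsilon\to0$ with $\epsilon\ge c^{-A}$. Put $\gamma=(1+\delta)\gamma_0$. Eventually an equidistant strategy of density $1/(D_{1-\gamma}-C^{-2})$ solves Problem 1.*

*(b) For fixed $\epsilon<1$ and $x>T$, Problem 1 is solved by an equidistant strategy of density $1/D+(1+o(1))Vx/(2D^2C)$.*

*(c) For fixed $\epsilon<1/2$ and $x>x_0$, we have $\rho^+(c,\epsilon)\le1/D+(1+o(1))Vx/(2D^2C)$.*

*Proof.* Throughout, $t_0=0$ and $\kappa=C^{-2}$. The gaps are bounded below by a positive constant, so $K=O(1)$.

(a) Use gap $D_{1-\gamma}-\kappa$ until a query point reaches $W$, and take $H=K+T/\gamma$. The failure probability is at most $\epsilon$. Since $T/\gamma=(1+o(1))(C+T)/(1+\delta)$, we have $(1-\gamma)H\le C-\Omega(C)$. Also $1/(\gamma\kappa)=O(C^3)$. So Lemma 7(a) bounds the ratio by $c$.

(b) Put $H=C-4\ln C$, $\gamma=x/H$ and $u=D_{1-\gamma}-\kappa$. With gap $u$, Lemma 7 gives failure probability at most $(1+o(1))e^{-x}<\epsilon$ and ratio $O(e^HC^3)\le c$. By (3), the density $1/u$ has the stated form.

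(c) Define $H,\gamma,u$ as in (b). Since $(1-\epsilon)e^{-x}<\epsilon$, we can fix $x'>x$ so large that $q=\epsilon-2e^{-x'}$ is positive and

$$(1-q)e^{-x}+e^{-x'}<\epsilon. \tag{10}$$

Put $\gamma'=x'/H$, $u'=D_{1-\gamma'}-\kappa$ and $\nu=C^{-1/2}$. Then $0\le u-u'=O(1/C)$. We use the first of the following designs with probability $q$, and the second otherwise.

- Design I uses gap $u'$ and stops at the first query point that reaches $(1-\nu)W$.
- Design II uses gap $u$ up to the first point $t_{j_0}\ge(1-2\nu)W$. It continues with gap $u'$ until a point reaches $W$.

For large $c$, Design I has at most $(1-\nu)W/u'+1\le W/u+1$ tests. Design II has at most $W(1/u+O(C^{-3/2}))+2$ tests. So the density is as claimed. In both designs all gaps are at most $u$, so the ratio is at most $c$ as in (b).

Suppose $y\le(1-\nu)W$. Designs I and II fail with probability at most $(1+o(1))e^{-x'}$ and $(1+o(1))e^{-x}$, respectively. By (10), the total is below $\epsilon$.

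Suppose $y>(1-\nu)W$, and consider Design II. For the indices $j\ge j_0$, Lemma 7(b) with $\gamma'$ bounds the probability of (8) by $(1+o(1))e^{-x'}$. For the indices $j<j_0$, apply it with $\gamma$. Here

$$M\ge(k-j_0)\kappa\ge(\nu W/D-2)\kappa,$$

so their contribution tends to zero as $n\to\infty$, uniformly in $y$. Even if Design I always fails, the total is below $q+2e^{-x'}=\epsilon$ for large $c$ and sufficiently large $n$. $\diamond$

## 6 The Tradeoff in Closed Form

**Theorem 10** *Fix $A$. As $c\to\infty$, formula (1) holds uniformly for $c^{-A}\le\epsilon\le1/7$. If also $\epsilon\to0$, equidistant strategies attain it. For fixed $\epsilon\le1/7$,*

$$\rho^\pm(c,\epsilon)=\frac1D+(1+o(1))\frac{V}{2D^2}\cdot\frac{\ln((1-\epsilon)/\epsilon)}{\ln c},$$

*whereas the best equidistant strategies have $\ln(1/\epsilon)$ in the numerator.*

*Proof.* The statements for fixed $\epsilon$ follow from Theorems 6 and 9(b),(c).

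Let $\varphi(\gamma)=1/D_{1-\gamma}-1/D$. On any interval $[0,\gamma_1]$ with $\gamma_1<1$, this function is smooth and of order $\gamma$, and $\varphi'(0)=V/(2D^2)$. Hence $\varphi((1\pm\delta)\gamma)=(1+O(\delta))\varphi(\gamma)$.

To prove uniformity it suffices to consider sequences along which $\epsilon$ converges. If the limit is zero, apply Theorems 5 and 9(a) with arbitrarily small $\delta$, noting that $C^{-2}=o(\gamma_0)$. If the limit is positive, then $\varphi(\gamma_0)\sim Vx_0/(2D^2C)$. Since $\rho^\pm$ is monotone in $\epsilon$, we can enclose the sequence between fixed failure probabilities in $(0,1/7]$ arbitrarily close to the limit. $\diamond$

Equivalently, for fixed $\epsilon\le1/7$, the best nonadaptive ratio diverges as the density decreases to $1/D$, according to

$$\ln c\sim\frac{V\ln((1-\epsilon)/\epsilon)}{2D(\rho D-1)}.$$

In this limit equidistant strategies lose a fixed power of $c$. For $\epsilon=0.05$, the optimal ratio is the best equidistant ratio raised to the power $\ln19/\ln20+o(1)$, where $\ln19/\ln20\approx0.983$.

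As an illustration, let every binary result be flipped with probability $p$. Then $D=(1-2p)\ln((1-p)/p)$. In the normalization $L=g\log_2n$ of [5], the critical value is $g=\ln2/D$.

| $p$ | 0.01 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| critical $g$ | 0.154 | 0.262 | 0.394 | 0.833 |

For $g=0.5$ and $\epsilon=0.05$, the ratio computed in [5] for error-free tests is $7.28$. With $p=0.2$, Theorem 8 shows that no strategy with that many tests beats $n^{0.4-o(1)}$.

## 7 Conclusions and Open Questions

With noisy tests, a bounded expected ratio costs about $(\ln n)/D$ tests at least, however large the permitted constant and however adaptive the strategy. For nonadaptive strategies with large $c$ and $c^{-O(1)}\le\epsilon\le1/7$, we have also determined the additional cost asymptotically.

The restriction $\epsilon\le1/7$ enters through the slope comparison after (7). The construction in Theorem 9(c) works for all $\epsilon<1/2$, and we do not know whether it is optimal in that whole range. Our proofs do not cover tests for which some report is impossible under $P_0$ or $P_1$. Finally, for bounded $c$ the pools with query points near $\ln d$ should matter to first order. We have no closed form for that case.
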